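# The Rank Pricing Problem: a single family for all the clique facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Rank Pricing Problem, a company sets prices for customers who buy the best affordable product in a strictly ordered list. Calvete, Domínguez, Galé, Labbé and Marín described the clique facets of an associated set packing polytope by means of two families of inequalities. We give a short proof based on reading the variable for the lowest price of each product as the purchase variable of a dummy customer. Every clique is then determined by its purchase variables, and the two families become one. We prove that this family is valid, determine which of its members are facets, and show that it contains every clique facet. The two theorems in the first preprint of Calvete et al. follow with three amendments, and we show by counterexamples that their printed statements fail at these three points.

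***Keywords:*** Rank Pricing Problem, Set Packing, Clique Inequalities, Facets

## 1 Introduction

When a company sells several substitute products, the price of each one affects the sales of the others. Rusmevichientong et al. [10] modelled this effect by giving each customer a budget and a ranking of the products. Maximizing revenue when every customer buys the best product within budget is known as the Rank Pricing Problem (RPP).

Integer programming models with customer preferences contain many pairs of incompatible variables. In facility location, valid inequalities based on preferences were given by Cánovas et al. [3], and Vasil'ev et al. [11] exploited the connection with set packing. For the RPP, Calvete et al. [1] introduced integer formulations and characterized the cliques of the graph of incompatible variables. That work was published as [2], and the study of the problem continued in the thesis [4] and in extensions to ties [5] and capacities [6].

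The characterization is given in Theorems 5.5 and 5.7 of [1]. Its proof starts from seven adjacency rules and a lemma stating that the price levels in a clique are consecutive. Cliques without price variables are treated first. The others are divided into four cases, according to whether they contain the lowest and the highest price. We know of no other proof. All our comparisons refer to the preprint [1], as we have not been able to check the corresponding passages of [2] and [4].

In this paper, we remove these case distinctions by renaming one variable per product. Afterwards, the price variables of any clique fill the gap between the two lowest budgets among its purchase variables, and a single argument covers all cliques. The graph and the form of the preference conditions come from [1], and dummy elements are a standard modelling device. Our contribution is this particular renaming and the proof it yields. The only external result used is Padberg's theorem on clique inequalities.

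The statements printed in [1] are not correct as they stand: they omit some facets, admit some invalid inequalities and accept some dominated inequalities as facets. We prove all three of their assertions (validity, the facet criterion and completeness) in corrected form, for arbitrary strict preference lists and with equal budgets allowed.

Section 2 presents the formulation and its graph, and Section 3 proves the characterization. Section 4 derives the two families of [1] and explains the amendments. Section 5 concludes.

## 2 Formulation and intersection graph

Let $K$ and $I\neq\emptyset$ be finite sets of customers and products. Budgets and prices are indexed by increasing levels $1,\dots,M$. Customer $k$ has a budget level $\sigma(k)$ and a strictly ordered set $S^k\subseteq I$. We write $j<_k i$ when $i,j\in S^k$ and $k$ prefers $i$ to $j$. We do not require every level to be the budget of some customer. Thus the customers of level $M$ may be kept, or removed as in the proof of [1, Theorem 5.7].

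The binary variable $v_i^\ell$ indicates that product $i$ has price level $\ell$. For $i\in S^k$, the binary variable $x_i^k$ indicates that $k$ buys $i$. The constraints are

$$\sum_{i\in S^k}x_i^k\le 1,\qquad \forall k\in K, \tag{1a}$$

$$\sum_{\ell=1}^M v_i^\ell\le 1,\qquad \forall i\in I, \tag{1b}$$

$$x_j^k+\sum_{\ell=1}^{\sigma(k)}v_i^\ell\le 1,\qquad \forall k\in K,\ j<_k i, \tag{1c}$$

$$x_i^k\le\sum_{\ell=1}^{\sigma(k)}v_i^\ell,\qquad \forall k\in K,\ i\in S^k. \tag{1d}$$

The *intersection graph* $G$ has the variables as nodes. Two nodes are adjacent if no binary solution of (1) sets both to one.

**Proposition 2.1.** *Adjacency between distinct nodes is given by the following rules.*

- **(R1)** *$v_i^\ell$ and $v_j^m$ are adjacent if and only if $i=j$.*
- **(R2)** *$v_i^\ell$ and $x_j^k$ are adjacent if and only if either $j=i$ and $\sigma(k)<\ell$, or $j<_k i$ and $\ell\le\sigma(k)$.*
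- **(R3)** *$x_i^h$ and $x_j^k$ are adjacent if and only if either $j<_k i$ and $\sigma(h)\le\sigma(k)$, or $i<_h j$ and $\sigma(k)\le\sigma(h)$.*

*Proof.* A solution gives each product a level $p_i\in\{1,\dots,M+1\}$, where $M+1$ means that it has no price. Setting $v_i^\ell=1$ requires $p_i=\ell$. Setting $x_j^k=1$ requires $p_j\le\sigma(k)$, and $p_i>\sigma(k)$ whenever $j<_k i$. Conversely, any vector $p$ yields a solution if we set to one exactly the variables whose requirements it meets.

Each variable therefore confines each coordinate of $p$ to a nonempty interval, and two variables are adjacent exactly when their intervals are disjoint in some coordinate. The disjoint intervals can be two points, a point and a segment, or an initial and a final segment. These give (R1), (R2) and (R3), respectively. □

The proof represents the complement of $G$ by boxes, in the sense of Roberts [9]. The rules show that $G$ is the graph of [1, Proposition 5.1]. Model (SLNL) of [1] replaces (1d) by a packing constraint that also allows purchases of unpriced products, but the edges are derived there with such purchases excluded.

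Let $P(G)$ be the convex hull of the incidence vectors of the sets of pairwise nonadjacent nodes. It contains every binary solution of (1). As in the proofs of [1], *valid* and *facet* refer to $P(G)$. A set of pairwise adjacent nodes is *complete*, and a *clique* is a maximal complete set. For a nonempty complete set $U$, the inequality $\sum_{u\in U}u\le1$ is clearly valid. By Padberg's theorem [8] (see also [7]), it is a facet if and only if $U$ is a clique. It is then called a *clique facet*.

## 3 Characterization of the cliques

For each product $i$, introduce a *dummy customer* $d_i$, and set

$$\sigma(d_i)=0,\qquad S^{d_i}=\{i\},\qquad x_i^{d_i}:=v_i^1 .$$

This only gives a new name to an existing node. Let $K^+=K\cup\{d_i:i\in I\}$. We call the $x_i^k$ with $k\in K^+$ *purchase nodes*, and the $v_i^\ell$ with $\ell\ge2$ *price nodes*.

Rules (R1)–(R3) remain true with the new names. Indeed, under either name, the rules make the node $v_i^1=x_i^{d_i}$ adjacent precisely to the $v_i^\ell$ with $\ell\ge2$ and to the $x_j^k$ with $j<_k i$.

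**Definition 3.1.** A *chain* is a sequence $X=(x_{i_1}^{k_1},\dots,x_{i_n}^{k_n})$ of purchase nodes, with $n\ge1$ and $\sigma(k_1)\le\dots\le\sigma(k_n)$, such that for all $r<q$

$$i_q<_{k_q}i_r\qquad\text{or}\qquad\big(\sigma(k_r)=\sigma(k_q)\ \text{ and }\ i_r<_{k_r}i_q\big). \tag{2}$$

A customer may appear several times. With the convention $\sigma(k_2):=M$ when $n=1$, we define

$$L(X)=\{\ell\ge2:\ \sigma(k_1)<\ell\le\sigma(k_2)\},\qquad C(X)=X\cup\{v_{i_1}^\ell:\ \ell\in L(X)\}.$$

By (R3), chains are exactly the nonempty complete sets of purchase nodes, listed by nondecreasing budget. By (2), their products are distinct and only $k_1$ can be a dummy. The set $C(X)$ does not depend on how equal budgets are ordered, since $L(X)=\emptyset$ when the first two are equal.

**Lemma 3.2.** *Let $X$ be a chain containing a node $x_i^h$. A price node $v_i^\ell$ of the same product is adjacent to all the nodes of $X$ if and only if it belongs to $C(X)$.*

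*Proof.* Every other node $x_j^k$ of $X$ has $j\ne i$. By (R2), the adjacencies hold exactly when $\sigma(h)<\ell$ and every such node satisfies $\ell\le\sigma(k)$ and $j<_k i$. The last requirement is redundant, because $\sigma(h)<\sigma(k)$ and (R3) imply it. The remaining inequalities say that $x_i^h$ is the first node of $X$ and $\ell\in L(X)$. □

**Theorem 3.3.** *For every chain $X$, the inequality*

$$\sum_{q=1}^n x_{i_q}^{k_q}+\sum_{\ell\in L(X)}v_{i_1}^\ell\le1 \tag{3}$$

*is valid for $P(G)$, and every clique facet has this form. Inequality (3) is a facet if and only if there is no pair $(k_0,i_0)$, with $k_0\in K$ and $i_0\in S^{k_0}$, such that $\sigma(k_0)\ge\ell$ for all $\ell\in L(X)$ and, for every $q\in\{1,\dots,n\}$,*

$$\big(i_q<_{k_q}i_0\ \text{ and }\ \sigma(k_0)\le\sigma(k_q)\big)\quad\text{or}\quad\big(i_0<_{k_0}i_q\ \text{ and }\ \sigma(k_q)\le\sigma(k_0)\big). \tag{4}$$

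*Proof. Validity.* The set $C(X)$ is complete by Lemma 3.2 and (R1).

*Completeness.* Let $Q$ be a clique and $X$ its set of purchase nodes. If $Q$ contains a price node $v_i^\ell$, then it contains a purchase node of product $i$. Otherwise, by (R1) and (R2), every node of $Q$ would be a price node of $i$ or an $x_j^k$ with $j<_k i$, and $x_i^{d_i}$ could be added to $Q$. Hence $X$ is nonempty, so it is a chain, and Lemma 3.2 gives $Q\subseteq C(X)$. By maximality, $Q=C(X)$.

*Facet criterion.* By Padberg's theorem, we must decide when $C(X)$ can be enlarged. By (R3), condition (4) for all $q$ says that $x_{i_0}^{k_0}$ is adjacent to all of $X$. In particular, it implies $i_0\notin\{i_1,\dots,i_n\}$.

Suppose that a pair as in the statement exists. If $\ell\in L(X)$, then $\sigma(k_1)<\ell\le\sigma(k_0)$, so (4) with $q=1$ gives $i_0<_{k_0}i_1$. By (R2), $x_{i_0}^{k_0}$ is adjacent to $v_{i_1}^\ell$. Thus it can be added to $C(X)$.

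Conversely, suppose that $C(X)$ is strictly contained in a clique. That clique is $C(X')$ for a chain $X'\supsetneq X$, so some purchase node $x_{i_0}^{k_0}$ is adjacent to all of $C(X)$. It satisfies (4), and (R2) gives $\sigma(k_0)\ge\ell$ for all $\ell\in L(X)$. If $k_0\in K$, we are done. If $k_0$ is a dummy, then $L(X)=\emptyset$ and (4) gives $i_q<_{k_q}i_0$ for all $q$. Hence $k_1\in K$ and $i_0\in S^{k_1}$, and $(k_1,i_0)$ is a pair as required. □

**Example 3.4.** Consider the instance of [1, Figure 1], with $M=4$ and the richest customer removed.

| Customer | Budget level | Ranking, best first |
|---|---|---|
| 2 | 3 | 4, 1, 5, 3, 2 |
| 3 | 3 | 3, 4, 5, 2 |
| 4 | 2 | 3, 5, 4 |
| 5 | 1 | 1, 2, 4 |

Let $T=x_5^2+x_3^2+x_2^3$. For $k=d_4,5,4,3$, the chain $(x_4^k,x_5^2,x_3^2,x_2^3)$ gives, respectively,

$$\begin{aligned}
v_4^1+v_4^2+v_4^3+T&\le1,\\
x_4^5+v_4^2+v_4^3+T&\le1,\\
x_4^4+v_4^3+T&\le1,\\
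x_4^3+T&\le1.
\end{aligned}$$

All four are facets. The only unused product is $i_0=1$, and (4) fails at the node $x_2^3$, since $1\notin S^3$ and no customer in the table ranks product 1 below product 2. In [1], these inequalities arise from three separate parts of the analysis. □

## 4 Derivation of the two original families

In this section we assume, as in [1], that the richest customers have been removed, so that $\sigma(k)<M$ for all $k\in K$. For a nonempty set of products $P$, let

$$B(k,P)=\{j:\ i<_k j\ \ \forall i\in P\},\qquad \overline B(k,P)=\{j:\ j<_k i\ \ \forall i\in P\}.$$

**Definition 4.1.** A *block* is a pair $(k,P)$ with $k\in K^+$ and $\emptyset\ne P\subseteq S^k$. A list of blocks $(k_q,P_q)$, in which customers may be repeated, is *admissible* if the budgets are nondecreasing and, for all $r<q$,

$$P_q\subseteq\begin{cases}\overline B(k_q,P_r)&\text{if }\sigma(k_r)<\sigma(k_q),\\ \overline B(k_q,P_r)\cup B(k_r,P_r)&\text{if }\sigma(k_r)=\sigma(k_q).\end{cases} \tag{5}$$

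A pair $(k_0,i_0)$, with $k_0\in K$ and $i_0\in S^{k_0}$, *extends* the list if, for every $q$ and every $j\in P_q$, at least one of the following holds:

1. $\sigma(k_q)\ge\sigma(k_0)$ and $i_0\in B(k_q,\{j\})$;
2. $\sigma(k_q)\le\sigma(k_0)$ and $i_0\in\overline B(k_0,\{j\})$.

Condition (5) is the one used in [1]. It forces the sets $P_q$ to be pairwise disjoint.

**Corollary 4.2** (Theorems 5.5 and 5.7 of [1], amended). *Assume that $\sigma(k)<M$ for all $k\in K$.*

*(a) Let $(k_2,P_2),\dots,(k_n,P_n)$, $n\ge2$, be an admissible list with customers in $K$. Then*

$$\sum_{q=2}^n\sum_{j\in P_q}x_j^{k_q}\le1 \tag{6}$$

*is valid. It is a facet if and only if no pair extends the list and $\big|\bigcup_{q:\,\sigma(k_q)=\sigma(k_2)}P_q\big|\ge2$. Every clique facet without $v$-variables has this form.*

*(b) Let $(k_1,P_1),\dots,(k_n,P_n)$, $n\ge1$, be an admissible list such that $P_1=\{i\}$ and $L=\{\sigma(k_1)+1,\dots,\sigma(k_2)\}$ is nonempty, where $\sigma(k_2):=M$ if $n=1$. Then*

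$$\sum_{\ell\in L}v_i^\ell+\sum_{q:\,k_q\in K}\ \sum_{j\in P_q}x_j^{k_q}\le1 \tag{7}$$

*is valid. It is a facet if and only if no pair with $\sigma(k_0)\ge\max L$ extends the list. Every clique facet containing a variable $v_j^\ell$, $\ell\ge1$, has this form.*

*Proof.* Listing the nodes $x_j^{k_q}$ block by block gives a chain $X$, because (5) implies (2). A pair extends the list exactly when it satisfies (4) at every node of $X$.

The support of (6) is $X\subseteq C(X)$. So (6) is valid, and it is a facet if and only if $L(X)=\emptyset$ and (3) is a facet. As all budget levels in $X$ lie between $1$ and $M-1$, the set $L(X)$ is empty exactly when at least two nodes of $X$ have the lowest budget. Theorem 3.3 now gives the criterion in (a).

In (b), we have $L=L(X)$ if $k_1\in K$, and $L=L(X)\cup\{1\}$ if $k_1=d_i$. Hence (7) is inequality (3), and its criterion is that of Theorem 3.3.

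Finally, every clique is some $C(X)$, and the nodes of $X$, taken as singleton blocks, form an admissible list. If $X$ has no dummy and $L(X)=\emptyset$, the clique has no $v$-variable and the list is as in (a), after reindexing. Otherwise it has a $v$-variable and the list is as in (b). □

Corollary 4.2 differs from the printed statements at three points, and the following examples show that the printed version fails at each. In each instance there is also a removed customer of level $M$, interested only in product $a$.

**Example 4.3** (Repeated customers). In [1], each customer has a single block. Let $M=2$, and let two customers $h,k$ of level 1 both have the ranking $a,b,c,e$, best first. By Theorem 3.3,

$$x_a^h+x_b^k+x_c^h+x_e^k\le1$$

is a facet, since its chain uses every product. With one block per customer, the blocks are $(h,\{a,c\})$ and $(k,\{b,e\})$. They violate (5) in either order, because $b$ lies between $a$ and $c$, and $c$ lies between $b$ and $e$. So the printed family misses this facet.

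Repetition is unnecessary when all budgets are distinct. The nodes of each customer in a chain can then be merged into one block, and (2) gives (5). □

**Example 4.4** (The first block). When $1\in L$, Theorem 5.7 of [1] takes the first set of products to be empty and requires only $P_2$ to be ranked below $i$. Our block $(d_i,\{i\})$ imposes this on every later set. Let $M=3$, let $h$ have level 1 and ranking $a,b$, and let $k$ have level 2 and ranking $b,c$. With $i=a$, $L=\{1\}$ and blocks $(h,\{b\})$, $(k,\{c\})$, the printed conditions admit

$$v_a^1+x_b^h+x_c^k\le1 .$$

If $a,b,c$ have price levels $1,3,2$, then $h$ buys $a$ and $k$ buys $c$. The left-hand side equals 2, so the inequality is invalid. □

**Example 4.5** (The facet test). When $\sigma(k_q)=\sigma(k_0)$, the printed test requires both $i_0\in B(k_q,P_q)$ and $i_0\in\overline B(k_0,P_q)$. Definition 4.1 requires one of the two comparisons for each product. Let $M=2$, and let $k$ have level 1 and ranking $a,b,c$. The printed test accepts $x_a^k+x_c^k\le1$ as a facet, since the block has two products and no product is ranked below both. However, this inequality is dominated by $x_a^k+x_b^k+x_c^k\le1$. □

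## 5 Conclusion

Once the lowest price variable of each product is read as a dummy purchase, every clique of the intersection graph consists of a chain and the price nodes between its first two budgets. This gives one family containing all the clique facets of $P(G)$, with one facet criterion. The consecutiveness of the price levels is a consequence of the formula, and the cases treated separately in [1] correspond to the possible values of those two budgets. A natural next question is whether a similar description holds when customers may be indifferent between products, as in [5].
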